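# The resolution of group-free group fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-free group fairness, introduced by Liu, Do, Usunier and Nickel, replaces demographic groups by a similarity kernel built from a social network. We ask how faithfully a kernel can stand in for the homophilous groups of that network. Call a group $\phi$-homophilous if its members have, on average, at most $\phi$ times the mean degree in ties to outsiders. A kernel has *resolution* $R$ if, for every outcome, the inequality it reports lies between the largest inequality among $\phi$-homophilous groups and the largest among $R\phi$-homophilous groups, up to $\epsilon$ times the total inequality.

Measuring inequality by the normalized variance, we prove that every undirected network on $n$ people has, for each $\phi$, a kernel of resolution $O(\epsilon^{-5}\sqrt{\log n})$. Groups may have any size and no network model is assumed. The proof finds the kernel as a fixed point and does not give a polynomial-time algorithm. For fixed $\epsilon\le 1/25$, the dependence on $n$ is optimal. In the same range, some networks force resolution $\Omega(\log n)$ on every partition into communities. Others force $\Omega(n^{1/3})$ on the Laplacian Eigenmap kernel, in every embedding dimension that does not split an eigenspace.

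## 1 Introduction

Sensitive attributes are often unavailable to those who audit or train a decision system. Fairness without demographics therefore protects a class of possible groups, such as all large groups [11] or all groups identifiable from features [14, 17]. Liu et al. [19] proposed to draw this class from a social network, since people who share an attribute tend to be connected. They average outcomes with a similarity kernel and measure the inequality of the averages. The resulting measure keeps the classical decomposition into within-group and between-group terms [21] without assigning anyone to a group.

Their bounds concern kernels that are assumed to be sums of attribute kernels. This leaves open whether a given network admits a good kernel at all. A kernel that averages too widely misses disparities between homophilous groups. One that averages too narrowly reports individual differences as group inequality, and removing those differences costs utility. A network can contain exponentially many overlapping homophilous groups of very different sizes, and one kernel has to serve all of them.

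In this paper we ask how well the two demands can be met together, and whether kernels meet them better than community detection does. We call the gap between the groups a kernel must see and the groups it may see its *resolution*. Our contributions, all for the normalized variance and a fixed tolerance $\epsilon\le1/25$, are as follows.

**A Kernel for Every Network.** At every level of homophily, every network has a kernel of resolution $O(\sqrt{\log n})$. The error is relative to total inequality, so the guarantee is informative even for an outcome that affects only a tiny minority.

**Optimality.** On the hypercube, every kernel has resolution $\Omega(\sqrt{\log n})$.

**Separation from Community Detection.** On the same network, every partition has resolution $\Omega(\log n)$. Going group-free thus gains at least a square root in the worst case.

**The Need for Reweighting.** Kernels that filter the spectrum of the given Laplacian can have resolution $\Omega(n^{1/3})$. Our kernel is a personalized PageRank computed after reweighting the ties.

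The first result is an existence theorem, and it uses the embedding theorem of Chang, Naor and Ren [8]. Section 4 discusses its limitations. Proofs are in Appendix A.

## 2 Method

We first define the groups to be protected and the resolution of a kernel. We then give the kernel and the lower bounds.

### 2.1 Homophilous groups in social networks

A network is an undirected graph $(V,E)$ on $n\ge2$ people, with tie weights $w_e>0$. We scale the weights to sum to $1/2$, so that the weighted degrees sum to $1$. For $S\subseteq V$, let $\pi(S)=|S|/n$, and let $\partial(S)$ be the total weight of the ties leaving $S$. A nonempty group $S$ is **$\phi$-homophilous** if

$$\partial(S)\le \phi\,\pi(S).$$

In a regular network, this says that at most a fraction $\phi$ of the members' ties lead outside the group.

We write $\langle f,g\rangle=\frac1n\sum_i f_ig_i$ and $\|f\|^2=\langle f,f\rangle$. For an outcome $y\in\mathbb R_+^n$ with mean $\mu>0$, put $z=y/\mu-1$. Total inequality is the normalized variance $F(y)=\|z\|^2$, which is twice the generalized entropy index of order $2$. With $\mu_S$ the mean outcome in $S$, define

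$$\Delta^*_\phi(y)=\max_{\mathcal G}\ \sum_{S\in\mathcal G}\pi(S)\Big(\frac{\mu_S}{\mu}-1\Big)^2, \tag{1}$$

where $\mathcal G$ ranges over families of disjoint $\phi$-homophilous groups. When $\mathcal G$ is a partition, the sum is the usual between-group inequality. So $\Delta^*_\phi$ bounds the ground-truth inequality of every sensitive attribute whose classes are $\phi$-homophilous.

### 2.2 Group-free inequality and its resolution

#### 2.2.1 Background

A *kernel* is a nonnegative matrix $K$ with $n$ columns, each summing to $1$. Zero rows are discarded. Liu et al. form the averages $A(K,y)=Ky/K\mathbf 1$ and measure their inequality with weights $K\mathbf 1$:

$$\Delta^K(y)=F\big(A(K,y),K\mathbf 1\big)=\langle z,M_Kz\rangle,\qquad M_K=K^\top\operatorname{diag}(K\mathbf 1)^{-1}K. \tag{2}$$

The matrix $M_K$ is positive semidefinite and doubly stochastic, so $0\preceq M_K\preceq I$. Community detection corresponds to a *partition kernel*, which averages within the cells of a fixed partition.

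#### 2.2.2 Resolution

Fix a level $\phi>0$ and a tolerance $\epsilon\in(0,1)$. A kernel has **resolution $R$** if

$$\Delta^*_{\phi}(y)-\epsilon F(y)\ \le\ \Delta^K(y)\ \le\ \Delta^*_{R\phi}(y)+\epsilon F(y)\qquad\text{for all }y. \tag{3}$$

The left inequality says that the kernel detects inequality among homophilous groups. The right one says that whatever it reports is witnessed by groups that are still homophilous, up to a factor $R$.

Each half is easy alone. The identity matrix satisfies the first, and averaging over the whole population satisfies the second. The kernel may depend on the network, $\phi$ and $\epsilon$, but not on $y$.

### 2.3 Inferring similarities by reweighting ties

Give each tie a length $\ell_e>0$. Let $L_\ell$ be the Laplacian with weights $w_e/\ell_e$, and set

$$K_\ell=(I+nL_\ell)^{-1},\qquad \mathcal E_\ell(f)=\sum_{e=ij}\frac{w_e}{\ell_e}(f_i-f_j)^2 .$$

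Row $i$ of $K_\ell$ is the law of a continuous-time random walk started at $i$ and stopped at an exponential time, a form of personalized PageRank. The matrix is symmetric, positive definite and doubly stochastic. Hence $A(K_\ell,y)=K_\ell y$ and $\Delta^{K_\ell}(y)=\|K_\ell z\|^2$.

**Proposition 1 (Reweighting).** *There is a universal constant $C$ such that, for every network and every $t>0$, some lengths $\ell$ satisfy*

$$\langle \mathbf 1_S,(I-K_\ell)\mathbf 1_S\rangle\le t\,\partial(S)\qquad\text{for all }S\subseteq V, \tag{4}$$

$$\sum_{e=ij}w_e\ell_e\,(f_i^2+f_j^2)\le\Lambda\big(\|f\|^2+\mathcal E_\ell(f)\big)\qquad\text{for all }f\in\mathbb R^n, \tag{5}$$

*with $\Lambda=C(\log n)/t^2$.*

By (4), ties are long enough that the walk rarely ends outside a homophilous group in which it started. Taking $f=\mathbf 1$ in (5) shows that they are short on average. The full inequality bounds the lengths locally, in every region of the network, and this is what handles small groups.

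**Proposition 2 (A kernel for every network).** *Let $t=\epsilon^2/(8\phi)$. If $\ell$ satisfies (4) and (5) for some $\Lambda$, then $K_\ell$ has resolution $128\sqrt\Lambda/(\epsilon^3\phi)$. Consequently, for every network, every $\phi>0$ and every $\epsilon\in(0,1)$, there is a kernel of resolution*

$$R=O\big(\epsilon^{-5}\sqrt{\log n}\big).$$

For comparison, on a regular network the constant lengths $\ell_e=1/t$ satisfy (4) and (5) with $\Lambda=1/t$. This gives resolution $O(\epsilon^{-4}\phi^{-1/2})$, the square-root loss familiar from Cheeger's inequality. Reweighting removes the dependence on $\phi$.

Given the lengths, both conditions can be certified. Condition (5) is a matrix inequality, and our lengths satisfy a strengthening of (4) that is checked by a semidefinite program of polynomial size. Finding the lengths is harder, because (5) is not a convex constraint on $\ell$. Keeping only its case $f=\mathbf 1$ gives a convex feasibility problem. The solutions of that problem satisfy (3) with the error on the right enlarged to $\epsilon\max_i z_i^2$ (Appendix A.3).

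### 2.4 Analysis of kernels, communities and eigenmaps

Call a kernel *spectral* if $M_K=h(L)$, where $L$ is the Laplacian of the given network and $h$ is nonincreasing.

**Proposition 3 (Lower bounds).** *Let $\epsilon\le1/25$.*

*(a) On the hypercube with $n=2^m$ nodes and $\phi=1/m$, every kernel satisfying (3) has $R\ge\sqrt m/5$.*

*(b) In the same setting with $m\ge5$, every partition kernel satisfying (3) has $R\ge m/6$.*

*(c) For every integer $k\ge1$, there are an unweighted regular network with $n=10k^3$ nodes and a level $\phi$ at which every spectral kernel satisfying (3) has $R\ge k/2$. On this network, the Laplacian Eigenmap kernel of [19] is spectral whenever its dimension does not split an eigenspace.*

By Propositions 2 and 3(a), the worst-case resolution of the best kernel is $\Theta(\sqrt{\log n})$ for each fixed $\epsilon\le1/25$.

The hypercube describes people with $m$ binary attributes, tied when they differ in exactly one. A kernel that sees each attribute must, by linearity, also see an outcome built from small contributions of all of them. No strongly homophilous group accounts for that outcome, which gives (a). A partition that sees each attribute must have cells so fine that it also sees noise, which gives (b).

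## 3 Applications

Let $K$ be the kernel given by Propositions 1 and 2. We record what it guarantees in the three tasks studied in [19].

### 3.1 Node classification and information access

Both tasks control the smallest smoothed outcome. In classification, $y$ is the vector of post-processed labels. In information access, it is the vector of activation probabilities.

**Proposition 4 (Guarantee for each group).** *If $y\in[0,1]^n$ and $A(K,y)\ge\theta_{\min}$ entrywise, then every $\phi$-homophilous group $S$ has $\mu_S\ge\theta_{\min}-\epsilon^2/8$.*

Thus $n$ linear constraints protect all $\phi$-homophilous groups at once, whatever their sizes and overlaps.

### 3.2 Recommender systems

Here a policy produces one exposure vector $y$ per item. Let $U^K(\delta)$ be the best utility of a policy with $\Delta^K(y)\le\delta F(y)$ for every exposed item. Define $U^*_\phi(\delta)$ in the same way from $\Delta^*_\phi$. By (3) the feasible sets are nested, so

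$$U^*_{R\phi}(\delta-\epsilon)\le U^K(\delta)\le U^*_\phi(\delta+\epsilon).$$

Up to the tolerance, the kernel constraint protects all $\phi$-homophilous groups, and it costs no more than explicitly protecting all $R\phi$-homophilous groups.

## 4 Related work and Discussion

**Fairness and networks.** The measure (2), the Eigenmap kernel and the three tasks are due to Liu et al. [19], who compare kernels with community detection experimentally. To our knowledge, no two-sided guarantee for arbitrary networks and no proved separation were known. Taking the worst case over a rich class of groups, as in (1), follows [11, 14].

**Graph decompositions.** The closest earlier tool is expander decomposition [13], which produces one partition that nearly respects all sparse cuts. Its overhead of $\log n$ is optimal because of the hypercube [1], and recent algorithms nearly attain it [2, 6]. Proposition 3(b) is an analogue of that lower bound. Propositions 1 and 2 show that soft averaging gets past this barrier. Their error is also relative to each outcome, whereas the standard decomposition bounds only the total weight of the ties that are cut.

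PageRank on the given network incurs the square-root loss [3], and our network in Proposition 3(c) adapts the examples of Guattery and Miller [10]. Reweighted Laplacians have been used for vertex expansion [16].

**Sources of the technique.** Properties (4) and (5) are modeled on the two heat-flow estimates in Ledoux's proof of Buser's inequality [18], which needs a curvature bound. Playing against a metric to serve all cuts at once follows Räcke [20]. The factor $\sqrt{\log n}$ comes from [8], which builds on [4, 5], and Proposition 3(a) is in the spirit of Enflo's argument [9]. Approximating maps by Lipschitz extension is classical [7]. Our addition is to let the smoothing radius vary from person to person, and to use a fixed point to obtain the local bound (5) without a further logarithmic loss.

**Limitations.** We do not know how to find the lengths of Proposition 1 in polynomial time. The constants are large and the power of $\epsilon$ is not optimized. On a regular network, the right half of (3) is informative only when $R\phi<1$, so the result concerns strong homophily. The bounds are worst-case and we report no experiments. In particular, Proposition 3(c) is consistent with good performance of Eigenmaps on block models.

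We treat one inequality index, and for partitions we prove only a lower bound. Finally, (3) gives no privacy guarantee and does not distinguish sensitive groups from other homophilous groups.

## 5 Conclusion

We asked how faithfully one similarity kernel can represent all the homophilous groups of a network. For the normalized variance and a fixed small tolerance, the worst-case loss in homophily is $\Theta(\sqrt{\log n})$, and a reweighted PageRank kernel attains it. Neither a partition into communities nor a spectral filter of the given network can match this in the worst case. Computing such a kernel efficiently remains open.

## A Proofs

We use three published theorems. Throughout, $|\cdot|$ denotes the Euclidean norm.

- **Chang–Naor–Ren [8].** There is $D=O(\sqrt{\log n})$, depending only on $n$, with the following property. If $X_1,\dots,X_n$ are Euclidean vectors and $d_{ij}=|X_i-X_j|^2$ satisfies the triangle inequality, then there are $p_1,\dots,p_n\in\mathbb R^n$ with $d_{ij}\le|p_i-p_j|\le Dd_{ij}$ for all $i,j$.
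- **Kirszbraun [15].** A $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to a $1$-Lipschitz map on the whole space.
- **Kakutani [12].** A set-valued map from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.

Every term of (3) is homogeneous of degree two in $z$, and every mean-zero vector is a multiple of some $y/\mu-1$. We therefore regard (3) as a statement about all mean-zero $z$. The sum in (1) equals $\|P_{\mathcal G}z\|^2$, where $P_{\mathcal G}$ is the orthogonal projection onto the span of $\{\mathbf 1_S:S\in\mathcal G\}$.

### A.1 Lemma for Proposition 1

**Lemma 5 (Smoothing at variable radius).** *Suppose that $d_{ij}=|X_i-X_j|^2$ satisfies the triangle inequality, and let $r_1,\dots,r_n>0$. There are vectors $H_1,\dots,H_n$ such that, for all $i,j$,*

$$|H_i-X_i|\le r_i,\qquad |H_i-H_j|\le\frac{D\,d_{ij}}{\max(r_i,r_j)}+3|r_i-r_j| .$$

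*Proof.* Take $p_i$ from [8], and let $\mathbf e_1,\dots,\mathbf e_n$ be orthonormal. For $r=2^k$ with $k\in\mathbb Z$, consider the points $(p_i/(2r),\,r\mathbf e_i)$. For $i\ne j$, their squared distance is

$$\frac{|p_i-p_j|^2}{4r^2}+2r^2\ \ge\ |p_i-p_j|\ \ge\ |X_i-X_j|^2 .$$

By Kirszbraun's theorem, there is a $1$-Lipschitz map $\Psi_r$ on the whole space that sends the $i$th point to $X_i$. Put $H_i^r=\Psi_r(p_i/(2r),0)$. Then

$$|H_i^r-X_i|\le r,\qquad |H^r_i-H^r_j|\le Dd_{ij}/(2r).$$

Extend $r\mapsto H_i^r$ linearly on each interval $[2^k,2^{k+1}]$. For every $r>0$ we then have $|H_i^r-X_i|\le r$ and $|H_i^r-H_j^r|\le Dd_{ij}/r$. Since $|H_i^{2^{k+1}}-H_i^{2^k}|\le3\cdot2^k$, the map $r\mapsto H^r_i$ is $3$-Lipschitz.

Set $H_i=H_i^{r_i}$. If $r_i\ge r_j$, then

$$|H_i-H_j|\le|H_i^{r_i}-H_j^{r_i}|+|H_j^{r_i}-H_j^{r_j}|\le \frac{Dd_{ij}}{r_i}+3(r_i-r_j).\qquad\square$$

### A.2 Proposition 1

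*Proof.* Let $\Lambda=300D^2/t^2$. We let one adversary pick the worst case for (4) and another the worst case for (5). We then show that the lengths can answer any one pair of choices, and take a fixed point.

**The domain.** Let $\mathcal X$ be the set of Gram matrices of configurations $X=(X_1,\dots,X_n)$ with $|X_i|\le1$ for which $d_{ij}=|X_i-X_j|^2$ satisfies the triangle inequality. This set is compact and convex, and it contains the Gram matrix of each $\mathbf 1_S$. We identify a configuration with its Gram matrix, and extend $\langle\cdot,\cdot\rangle$ and $\mathcal E_\ell$ to vector-valued functions by summing over coordinates. Define

$$W(X)=\sum_e w_ed_e,\qquad a(\ell,X)=\langle X,(I-K_\ell)X\rangle-tW(X).$$

Both are linear in the Gram matrix. Minimizing a quadratic, with minimizer $H=K_\ell X$, gives

$$\langle X,(I-K_\ell)X\rangle=\min_H\ \big(\|X-H\|^2+\mathcal E_\ell(H)\big). \tag{6}$$

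The expression being minimized is jointly convex in $(H,\ell)$, so $a$ is convex in $\ell$.

Let $\Omega=\{\omega\in\mathbb R^n_+:\sum_i\omega_i=n\}$, and define

$$N(\ell,\omega)=\sum_{e=ij}w_e\ell_e(\omega_i+\omega_j),\qquad q(\ell,\omega)=1+\mathcal E_\ell(\sqrt\omega),\qquad b=N-\Lambda q .$$

Since $(\sqrt{\omega_i}-\sqrt{\omega_j})^2=\omega_i+\omega_j-2\sqrt{\omega_i\omega_j}$ is convex, $b$ is concave in $\omega$.

Finally, let $\mathcal C=[\ell_-,\ell_+]^E$, where

$$\ell_-=\frac{24D^2}{nt^2},\qquad \ell_+=\ell_-+\frac{\Lambda\,(1+n/\ell_-)}{\min_e w_e}.$$

On $\mathcal C\times\Omega$ we have $1\le q\le1+n/\ell_-$.

**The map.** Send $(\ell,X,\omega)\in\mathcal C\times\mathcal X\times\Omega$ to the set of all $(\ell',X',\omega')$ in the same product such that $X'$ maximizes $a(\ell,\cdot)$, $\omega'$ maximizes $b(\ell,\cdot)$, and

$$a(\ell',X)\le0,\qquad 2N(\ell',\omega)\le N(\ell,\omega)+\Lambda\,q(\ell,\omega). \tag{7}$$

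All these functions are continuous, so the graph is closed. The values are convex by the preceding remarks and the linearity of $N$ in $\ell'$. Maximizers exist by compactness. It remains to find $\ell'\in\mathcal C$ satisfying (7).

**The response.** Write $W=W(X)$ and $q=q(\ell,\omega)$. If $W>0$, set

$$\kappa^2=\frac{tW}{36q},\qquad r_i=\kappa\sqrt{1+\omega_i},\qquad r_e=\max(r_i,r_j),\qquad \lambda_e=\frac{2D^2d_e}{t\,r_e^2}$$

for $e=ij$. If $W=0$, set $\lambda=0$. In both cases let

$$\ell'_e=\tfrac12(\ell_e+\ell_-)+\lambda_e .$$

When $W>0$, the bounds $r_e\ge\kappa$ and $w_ed_e\le W$ give $\lambda_e\le 72D^2q/(t^2w_e)\le(\ell_+-\ell_-)/2$. So $\ell'\in\mathcal C$ in both cases.

Consider the first inequality of (7). If $W=0$, take $H=X$ in (6). Otherwise take $H$ from Lemma 5. We have $\ell'_e\ge\lambda_e+\ell_e/2$, so the inequality $(\alpha+\beta)^2/(u+v)\le\alpha^2/u+\beta^2/v$ yields

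$$\frac{|H_i-H_j|^2}{\ell'_e}\le\frac{t\,d_e}{2}+\frac{18(r_i-r_j)^2}{\ell_e}.$$

For $d_e=0$ this bound follows directly from Lemma 5. Moreover $|r_i-r_j|\le\kappa|\sqrt{\omega_i}-\sqrt{\omega_j}|$, and $\|X-H\|^2\le\|r\|^2=2\kappa^2$. By (6),

$$\langle X,(I-K_{\ell'})X\rangle\le\frac{tW}2+2\kappa^2+18\kappa^2\mathcal E_\ell(\sqrt\omega)\le\frac{tW}{2}+18\kappa^2q=tW .$$

Consider the second inequality. If $W>0$, then $\omega_i+\omega_j\le2r_e^2/\kappa^2$, so

$$N(\lambda,\omega)\le\frac{4D^2W}{t\kappa^2}=\frac{144D^2q}{t^2}.$$

The final bound is trivial if $W=0$. Since $\sum_ew_e(\omega_i+\omega_j)\le n/2$ and $q\ge1$,

$$2N(\ell',\omega)\le N(\ell,\omega)+\frac{n\ell_-}{2}+\frac{288D^2q}{t^2}\le N(\ell,\omega)+\Lambda q .$$

**The fixed point.** Kakutani's theorem gives a triple $(\ell,X,\omega)$ that belongs to its own image. With $\ell'=\ell$, (7) says that $a(\ell,X)\le0$ and $b(\ell,\omega)\le0$. As $X$ and $\omega$ are maximizers, $a(\ell,\cdot)\le0$ on all of $\mathcal X$ and $b(\ell,\cdot)\le0$ on all of $\Omega$.

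The first statement is the semidefinite strengthening mentioned in Section 2.3, and its case $X=\mathbf 1_S$ is (4). For $f\ne0$, the second statement at $\omega=f^2/\|f\|^2$ gives (5), because $\mathcal E_\ell(|f|)\le\mathcal E_\ell(f)$. $\square$

### A.3 Proposition 2

*Proof.* Write $K=K_\ell$ and $\Delta=\|Kz\|^2$. We prove that $\Delta^*_\phi-\epsilon\le\Delta\le\Delta^*_{R\phi}+\epsilon$ whenever $\|z\|\le1$. Homogeneity then gives (3).

**Lower inequality.** Let $\mathcal G$ be a family of disjoint $\phi$-homophilous groups, and let $u=P_{\mathcal G}z=\sum_Sc_S\mathbf 1_S$. At most two groups separate a given pair $i,j$, so

$$(u_i-u_j)^2\le2\sum_Sc_S^2\big(\mathbf 1_S(i)-\mathbf 1_S(j)\big)^2.$$

We have $\langle f,(I-K)f\rangle=\frac1{2n}\sum_{i,j}K_{ij}(f_i-f_j)^2$ for all $f$, and $0\preceq I-K\preceq I$. Together with (4), this gives

$$\|(I-K)u\|^2\le\langle u,(I-K)u\rangle\le2t\sum_Sc_S^2\,\partial(S)\le2t\phi\|u\|^2\le\epsilon^2/4 .$$

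Since $\langle z,u\rangle=\|u\|^2$,

$$\Delta\ge2\langle Kz,u\rangle-\|u\|^2=\|u\|^2-2\langle z,(I-K)u\rangle\ge\|u\|^2-\epsilon .$$

**Upper inequality.** Let $g=K^2z$. Then

$$\langle g,z\rangle=\Delta,\qquad\|g\|^2\le\Delta\le1,\qquad\|g\|^2+\mathcal E_\ell(g)=\langle z,K^3z\rangle\le1 .$$

By (5),

$$\sum_{e=ij}w_e\ell_e(g_i^2+g_j^2)\le\Lambda. \tag{8}$$

Put $\eta=\epsilon/4$ and draw $\tau$ uniformly from $[0,1)$. Group the people with $g_i\ne0$ according to the sign of $g_i$ and the integer $k=\lfloor\eta^{-1}\ln|g_i|+\tau\rfloor$. Give each group $S$ the value $c_S=\pm e^{\eta(k-\tau)}$, with the sign of its members. For $i\in S$ we have $|c_S|\le|g_i|$ and $|g_i-c_S|\le\eta|g_i|$.

We claim that, for every tie $ij$,

$$\sqrt{g_i^2+g_j^2}\ \Pr[i,j\text{ are not in a common group}]\le\frac2\eta|g_i-g_j| .$$

If $g_ig_j\le0$, the square root is at most $|g_i-g_j|$ and the claim holds. Otherwise, say $|g_i|\ge|g_j|$, and let $x=\min\{\eta,\ln(g_i/g_j)\}$. The probability is $x/\eta$, and the square root is at most $\sqrt2|g_i|$. Also $|g_i-g_j|\ge|g_i|(1-e^{-x})\ge\frac34|g_i|x$. This proves the claim.

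By the claim, the Cauchy–Schwarz inequality and (8),

$$\mathbb E\sum_Sc_S^2\,\partial(S)\le\frac2\eta\sum_{e=ij}w_e|g_i-g_j|\sqrt{g_i^2+g_j^2}\le\frac2\eta\sqrt{\mathcal E_\ell(g)\,\Lambda}\le\frac{2\sqrt\Lambda}{\eta}.$$

Fix a value of $\tau$ for which the sum is at most this bound. Let $\mathcal G$ consist of those groups that are $R\phi$-homophilous, where $R\phi=2\sqrt\Lambda/\eta^3=128\sqrt\Lambda/\epsilon^3$. The discarded groups satisfy $\sum c_S^2\pi(S)\le\eta^2$.

Hence $\tilde g=\sum_{S\in\mathcal G}c_S\mathbf 1_S$ satisfies $\|g-\tilde g\|\le2\eta$ and $\|\tilde g\|\le\|g\|$. As $\tilde g$ lies in the range of $P_{\mathcal G}$,

$$\Delta^*_{R\phi}\ge\|P_{\mathcal G}z\|^2\ge2\langle\tilde g,z\rangle-\|\tilde g\|^2\ge2(\Delta-2\eta)-\Delta=\Delta-\epsilon .$$

Substituting $\Lambda=300D^2/t^2$ and $t=\epsilon^2/(8\phi)$ gives $R=O(\epsilon^{-5}\sqrt{\log n})$. $\square$

Condition (5) was used only to obtain (8). If $\max_i|z_i|\le1$, then $\max_i|g_i|\le1$, so (8) already follows from (5) at $f=\mathbf 1$. This proves the guarantee stated for the convex problem in Section 2.3.

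### A.4 Proposition 3

*Proof.* For (a) and (b), let $V=\{\pm1\}^m$. Write $x$ for a uniformly random node, and $x^{(a)}$ for $x$ with coordinate $a$ flipped. Then

$$\partial(S)=\frac1{2m}\sum_{a=1}^m\mathbb E\,\big|\mathbf 1_S(x)-\mathbf 1_S(x^{(a)})\big| . \tag{9}$$

The two halves $\{x_a=\pm1\}$ are $(1/m)$-homophilous. So (3) at $z=x_a$ gives, with $M=M_K$,

$$\langle x_a,(I-M)x_a\rangle\le\epsilon\qquad\text{for every }a. \tag{10}$$

**(a)** Let $\theta=m^{-1/2}$. For signs $\xi_1,\dots,\xi_m$, put $T_a=\theta\sum_{b\le a}\xi_bx_b$ and $T=T_m$, so that $\|T\|=1$. Averaging over the signs and using (10), we can fix them so that $\langle T,(I-M)T\rangle\le\epsilon$. Take $z=\sin T$, which has mean zero and $\|z\|\le1$.

We first show that the kernel reports this outcome. By independence of the coordinates,

$$\langle z,T\rangle=\frac{\sin\theta}{\theta}\cos^{m-1}\theta\ge\cos^m\theta\ge\Big(1-\frac1{2m}\Big)^m\ge\frac12 .$$

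Since $(I-M^{1/2})^2\preceq I-M$,

$$\sqrt{\Delta^K}\ge\langle M^{1/2}z,T\rangle\ge\langle z,T\rangle-\|(I-M^{1/2})T\|\ge\tfrac12-\sqrt\epsilon\ge0.3 .$$

We next show that homophilous groups do not account for it. Telescoping the sequence $\cos^{m-a}(\theta)\sin T_a$ gives

$$z=\sum_ax_au_a,\qquad u_a=\xi_a\sin(\theta)\cos^{m-a}(\theta)\cos T_{a-1}.$$

Here $|u_a|\le\theta$, and $u_a$ does not depend on $x_a$. Therefore

$$\langle\mathbf 1_S,x_au_a\rangle=\tfrac12\,\mathbb E\big[(\mathbf 1_S(x)-\mathbf 1_S(x^{(a)}))\,x_au_a\big],$$

and (9) yields $|\langle\mathbf 1_S,z\rangle|\le\sqrt m\,\partial(S)$. So the mean of $z$ on an $R\phi$-homophilous group is at most $R/\sqrt m$ in absolute value, and $\Delta^*_{R\phi}\le R^2/m$. Now (3) gives $0.09\le R^2/m+0.04$, whence $R\ge\sqrt m/5$.

**(b)** For a partition kernel, (10) says that the mean within-cell variance of $x_a$ is at most $\epsilon$. Since $\min(p,1-p)\le2p(1-p)$, coordinate $x_a$ differs from its majority value in the cell of $x$ with probability at most $\epsilon/2$.

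Let $Bf(x)=\frac1m\sum_af(x^{(a)})$. Give the cells independent uniform signs, and let $v(x)$ be the sign of the cell of $x$. Then $\mathbb E\|Bv\|^2$ is the probability that $x^{(a)}$ and $x^{(b)}$ share a cell, for independent uniform $a$ and $b$. If they do and $a\ne b$, one of them disagrees with the majority of that cell in coordinate $a$. Each of the two nodes is uniform given $a$ and $b$, so the probability is at most $1/m+\epsilon\le0.24$.

Fix signs with $\|Bv\|^2\le0.24$. Let $\bar v$ be the mean of $v$, which is also the mean of $Bv$, and put $z=v-\bar v$. Then

$$\|Bz\|^2\le0.24,\qquad \Delta^K=\|z\|^2=1-\bar v^2\ge0.76 .$$

Write $z=Bz+(I-B)v$. By (9),

$$|\langle\mathbf 1_S,(I-B)v\rangle|\le\mathbb E\,|(I-B)\mathbf 1_S|\le2\,\partial(S).$$

Hence $\|P_{\mathcal G}z\|\le\sqrt{0.24}+2R/m$ for every family $\mathcal G$ of disjoint $R\phi$-homophilous groups. But (3) requires $\Delta^*_{R\phi}\ge0.96\cdot0.76>0.85^2$. Thus $2R/m\ge0.85-0.49$, and $R\ge m/6$.

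**(c)** The nodes are the triples $(a,b,s)\in\mathbb Z_{5k}\times\mathbb Z_{k^2}\times\{\pm1\}$. Join $(a,b,s)$ to $(a,b,-s)$, and join it to every $(a\pm1,b',s)$ by *ring ties*. The network is connected and vertex-transitive, with degree $2k^2+1$. Let $\phi=1/(2k^2+1)$.

Scale $L$ to be the Laplacian with unit weights. The function $s$ has eigenvalue $2$, and its two level sets are $\phi$-homophilous. So (3) forces $h(2)\ge1-\epsilon$. The function $z=\cos(2\pi a/(5k))$ has mean zero, $\|z\|^2=1/2$, and eigenvalue

$$2k^2\Big(1-\cos\frac{2\pi}{5k}\Big)\le\frac{4\pi^2}{25}<2 .$$

As $h$ is nonincreasing, $\Delta^K\ge(1-\epsilon)/2$ at this $z$.

For a group $S$, let $\rho(a)$ be the fraction of layer $a$ that lies in $S$. A uniform ring tie between layers $a$ and $a+1$ has a uniform endpoint in each layer, so it leaves $S$ with probability at least $|\rho(a)-\rho(a+1)|$. The ring ties have total weight $k^2\phi$. Thus

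$$\partial(S)\ge k^2\phi\ \mathbb E_a|\rho(a)-\rho(a+1)| .$$

We can write $z=u(a)-u(a-1)$, where

$$u(a)=\frac{\sin\big(\pi(2a+1)/(5k)\big)}{2\sin\big(\pi/(5k)\big)},\qquad|u(a)|\le\frac{5k}4 .$$

Summation by parts gives $|\langle\mathbf 1_S,z\rangle|\le5\,\partial(S)/(4k\phi)$. Hence $\Delta^*_{R\phi}\le(5R/(4k))^2$. By (3), this is at least $(1-2\epsilon)/2\ge0.46$, so $R\ge k/2$.

It remains to treat the kernel of [19]. That kernel takes the cosine similarities of the Eigenmap embedding, shifts their minimum to zero and normalizes the columns. Let $\Pi$ be the projection onto the embedding's eigenvectors, which are those with the smallest nonzero eigenvalues.

If no eigenspace is split, $\Pi$ commutes with all automorphisms of the network and so has constant diagonal. The cosine matrix is then a positive multiple of $\Pi$, and its columns sum to zero. Therefore $K=\frac1n\mathbf 1\mathbf 1^\top+\gamma\Pi$ for some $\gamma>0$, and $\gamma\le1$ because $K$ is doubly stochastic. So $M_K=\frac1n\mathbf 1\mathbf 1^\top+\gamma^2\Pi$ is a nonincreasing function of $L$. $\square$

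### A.5 Proposition 4

*Proof.* Since $K$ is symmetric and doubly stochastic,

$$\langle\mathbf 1_S,Ky-y\rangle=\frac1n\sum_{i\in S,\,j\notin S}K_{ij}(y_j-y_i)\le\frac1n\sum_{i\in S,\,j\notin S}K_{ij}=\langle\mathbf 1_S,(I-K)\mathbf 1_S\rangle .$$

By (4), the right side is at most $t\phi\,\pi(S)$. The left side is at least $(\theta_{\min}-\mu_S)\,\pi(S)$. The claim follows from $t\phi=\epsilon^2/8$. $\square$
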